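\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\title{\bf Exact Analysis of the Naimi--Trehel Algorithm\\
on Arbitrary Sequential Requests\\
(Path Reversal from a Random Recursive Tree)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Naimi--Trehel algorithm for mutual exclusion maintains a rooted tree on $n$ nodes by path reversal. When requests are served one at a time and all nodes are equally likely to make them, it is known to use $H_{n-1}$ messages per request on average. We keep the first assumption and remove the second. Let each node $k\geq2$ choose its initial parent independently and uniformly among $1,\ldots,k-1$. Then, in \emph{every} request sequence fixed independently of these choices, the cost of \emph{each} reversal has probability generating function $\prod_{i<w}(z+i-1)/i$, and hence mean $H_{w-1}$, where $w\leq n$ is the move-to-front rank of the requester. No other distribution of the initial tree guarantees a smaller long-run expected cost on the worst sequence. We also prove that any initial tree is forgotten after polynomially many independent requests, provided the request probabilities are at least inverse polynomial. For independent requests with any fixed positive distribution and any initial tree, we obtain the limiting law of the tree and the exact limiting mean cost. This mean is at most the entropy of the distribution in nats, and $H_{n-1}$ is the largest value that the average number of messages can take.
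\end{abstract}

\section{Introduction}

Consider $n\geq 2$ sites that cooperate by exchanging messages over a complete and reliable network. They share a resource, the \emph{critical section}, which no two of them may use at once. An algorithm for \emph{mutual exclusion} enforces this rule, and is usually judged by the number of messages it spends on a request. That number is linear in $n$ for the algorithms of Lamport~\cite{la} and of Ricart and Agrawala~\cite{ri}, and of order $\sqrt n$ for that of Maekawa~\cite{ma}. The algorithm $\A$ of Naimi and Trehel~\cite{tn,nta} brings the average down to $O(\log n)$. Its forwarding rule is also used in the shared memory system Ivy~\cite{lh}.

In $\A$, the right to enter the critical section is a token. Every node except one has a pointer \emph{Last}, and these pointers form a tree directed towards the remaining node, the root. A request by $x$ travels along the pointers to the root, which then sends the token to $x$. Each node that receives the request redirects its pointer to $x$, so $x$ becomes the root. This transformation is a \emph{path reversal}. Its \emph{cost} $C$ is the number of edges travelled. Counting the token, the request uses $M=C+1$ messages if $C>0$, and none otherwise. Throughout the paper, requests are \emph{sequential}: each is served before the next is issued. The waiting queue with which $\A$ handles overlapping requests thus plays no part.

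Two kinds of analysis are available.\footnote{We write $\ln$ and $\lg$ for logarithms to the bases $e$ and $2$, $H_m=\sum_{i=1}^m 1/i$ and $H_m^{(2)}=\sum_{i=1}^m 1/i^2$. Euler's constant is $\gamma$. Empty sums are $0$ and empty products are $1$.} Ginat, Sleator and Tarjan~\cite{gi} proved that any $m$ reversals cost at most $m\lg n+O(n\log n)$ in all, and that the amortized bound $\lg n$ is tight. With node weights $p_x$ of sum $1$, their potential argument gives amortized cost $\lg(1/p_x)$ for a request by $x$. These bounds hold for all sequences, but a single request may still cost $n-1$. Exact results, on the other hand, concern equally likely requesters. Naimi, Trehel and Arnold~\cite{nta} obtained the average $H_{n-1}$ for the number of messages by encoding trees as Dyck words. Lavault~\cite[Lemma~3.1 and Theorem~3.1]{lav} gave for the cost the generating function
\begin{equation}\label{eq:P}
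P_n(z)=\prod_{i=1}^{n-1}\frac{z+i-1}{i},
\end{equation}
with mean $H_{n-1}$ and variance $H_{n-1}-H_{n-1}^{(2)}$. We know of no exact result for unequal request probabilities or for a prescribed sequence of requests, and of no bound on the time needed to reach the steady state.

The present paper gives an analysis which is exact and also valid for all sequences. Say that $\A$ has a \emph{random start} if node $1$ is the root and the nodes $k\geq2$ choose their initial pointers independently, node $k$ choosing uniformly in $\{1,\ldots,k-1\}$. This takes no message, and the algorithm is otherwise unchanged. The \emph{rank} of a node is its position in the list $(1,\ldots,n)$ updated by moving each requester to the front. Our results are the following.
\begin{itemize}
\item With a random start, and for any request sequence fixed independently of it, a request of rank $w$ has a cost with generating function $P_w(z)$ (Theorem~\ref{th:main}). Formula~\eqref{eq:P} is thus the worst case $w=n$. The amortized bound $\lg n\approx1.44\ln n$ is replaced by an expected cost of at most $H_{n-1}=\ln n+O(1)$ for each request, with an exponential tail.
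\item From any initial tree, the same law is approached exponentially fast if the requests are independent and their probabilities are bounded below (Theorem~\ref{th:mix}). For equally likely requesters, $O(n^3\log^2n)$ requests suffice. As a consequence, no distribution of the initial tree keeps the long-run expected cost below $H_{n-1}$ on all sequences (Theorem~\ref{th:opt}).
\item For independent requests with a fixed positive distribution $p$, we compute the limiting law of the tree and the limiting mean cost (Theorem~\ref{th:iid}). The mean is at most the entropy $\mathcal H=\sum_xp_x\ln(1/p_x)$, and is within $1+\ln(1+\mathcal H)$ of it. The average number of messages is at most $H_{n-1}$, with equality only for the uniform distribution (Corollary~\ref{co:unif}).
\end{itemize}

The closest ideas come from binary search trees. Allen and Munro~\cite{am} bounded the cost of the move-to-root rule by a multiple of the entropy plus a constant. Dobrow and Fill~\cite{df} analysed that rule as a function of the move-to-front list. Bounds in terms of the rank are the working set bounds of Sleator and Tarjan~\cite{st}, which Iacono~\cite{ia} related to randomly ordered keys. In path reversal the tree is \emph{not} a function of the list. Our key observation is that a request acts one-to-one on the trees that agree with the list.

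Section~2 establishes this correspondence, and Section~3 derives the law of the cost from it. Section~4 deals with arbitrary initial trees and Section~5 with arbitrary request probabilities. Section~6 lists open problems. The Appendix gives a second proof of the correspondence.

\section{A one-one correspondence between sets of recursive trees}

We first fix the notation for trees and lists, and then show how a request acts on both.

\subsection{Path reversal}

All trees are rooted and have node set $[n]=\{1,\ldots,n\}$. The children of a node are not ordered. Let $x=y_0,y_1,\ldots,y_k$ be the path from $x$ to the root of $T$; we call $y_1,\ldots,y_k$ the \emph{ancestors} of $x$. In the tree $\varphi_x(T)$, the node $x$ is the root and the parent of $y_1,\ldots,y_k$, and every other node has the same parent as in $T$. The cost of this reversal is $k$.

\subsection{Lists, recursive trees and codes}

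\begin{description}
\item[{\normalfont\itshape (i)}] A \emph{list} is an ordering $\sigma=(\sigma(1),\ldots,\sigma(n))$ of the nodes. The node $\sigma(k)$ has \emph{rank} $k$. The list $x\sigma$ is obtained from $\sigma$ by moving $x$ to the front.

\item[{\normalfont\itshape (ii)}] A tree is \emph{recursive} for $\sigma$ if every parent precedes its children in $\sigma$. We write $\T(\sigma)$ for the set of these trees. Every tree is recursive for some list, for instance a breadth-first order.

\item[{\normalfont\itshape (iii)}] The \emph{code} of $T\in\T(\sigma)$ is $a=(a_2,\ldots,a_n)$, where $a_k$ is the rank of the parent of $\sigma(k)$. This identifies $\T(\sigma)$ with
\[
\R_n=[1]\times[2]\times\cdots\times[n-1],
\]
so $|\T(\sigma)|=(n-1)!$. We write $\lambda$ for the uniform law on $\R_n$. Under $\lambda$ the coordinates are independent and uniform.

\item[{\normalfont\itshape (iv)}] Given a list $\sigma_0$, a tree $T_0\in\T(\sigma_0)$ and requesters $x_1,x_2,\ldots$, put $T_t=\varphi_{x_t}(T_{t-1})$ and $\sigma_t=x_t\sigma_{t-1}$. The $t$-th request has cost $C_t$, and its rank $w_t$ is the rank of $x_t$ in $\sigma_{t-1}$. If $x_t$ has requested before, then $w_t-1$ is the number of distinct nodes that have requested since.
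\end{description}

A random start means that $\sigma_0=(1,\ldots,n)$ and that $T_0$ is uniform on $\T(\sigma_0)$.

\subsection{The correspondence between $\T(\sigma)$ and $\T(x\sigma)$}

\begin{theorem}\label{th:bij}
For every list $\sigma$ and every node $x$, the reversal $\varphi_x$ is a bijection from $\T(\sigma)$ onto $\T(x\sigma)$.
\end{theorem}

\begin{proof}
Let $T\in\T(\sigma)$. A pointer of $\varphi_x(T)$ either leads to $x$, which is first in $x\sigma$, or is a pointer of $T$ between two nodes other than $x$, whose relative order is the same in both lists. Hence $\varphi_x(T)\in\T(x\sigma)$.

The children of $x$ in $\varphi_x(T)$ are its former ancestors, which precede $x$ in $\sigma$, and its former children, which follow $x$ in $\sigma$. So $\sigma$ and $\varphi_x(T)$ determine the set of ancestors of $x$ in $T$. They also determine the path from $x$ to the root of $T$, since ranks decrease along it. The nodes off this path have kept their parents. Thus $T$ can be recovered, and $\varphi_x$ is injective on $\T(\sigma)$. Both sets have $(n-1)!$ elements, so it is a bijection.
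\end{proof}

In particular $T_t\in\T(\sigma_t)$ for all $t$, and we write $\alpha_t$ for its code. Renaming the nodes does not affect codes, so the action of $\varphi_x$ on codes depends only on the rank $j$ of $x$. It is a permutation $c_j$ of $\R_n$, and
\begin{equation}\label{eq:code}
\alpha_t=c_{w_t}(\alpha_{t-1}).
\end{equation}

\section{Cost of path reversal on an arbitrary request sequence}

We need a classical property of random recursive trees (see~\cite{de,ds}). Its proof is included for completeness.

\begin{lemma}\label{le:anc}
Let $T$ be uniform on $\T(\sigma)$ and let $w\in[n]$. For $1\leq i<w$, let $I_i$ indicate that $\sigma(i)$ is an ancestor of $\sigma(w)$. The $I_i$ are independent, and $\Pr\{I_i=1\}=1/i$.
\end{lemma}

\begin{proof}
Condition on the values of $I_{i+1},\ldots,I_{w-1}$. They determine the smallest rank $k>i$ on the path from $\sigma(w)$ to the root. In terms of the code, the conditioning fixes some coordinates other than $a_k$ and requires $a_k\leq i$. So $a_k$ is conditionally uniform on $[i]$. Since $I_i=1$ exactly when $a_k=i$, the conditional probability of this event is $1/i$, whatever the conditioning values.
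\end{proof}

\begin{theorem}\label{th:main}
Let $\A$ have a random start, and let $x_1,x_2,\ldots$ be any fixed sequence of sequential requests. Then the following holds for every $t\geq1$. The tree $T_t$ is uniform on $\T(\sigma_t)$. The nodes $\sigma_{t-1}(i)$ with $i<w_t$ receive the $t$-th request independently of one another, with respective probabilities $1/i$, and no other node receives it. Consequently
\[
\E\bigl(z^{C_t}\bigr)=P_{w_t}(z)=\prod_{i=1}^{w_t-1}\frac{z+i-1}{i},
\qquad
\E(C_t)=H_{w_t-1},
\qquad
\var(C_t)=H_{w_t-1}-H^{(2)}_{w_t-1}.
\]
\end{theorem}

\begin{proof}
The lists $\sigma_t$ and the ranks $w_t$ depend only on the requests, so they are not random. A bijection carries the uniform law to the uniform law. By Theorem~\ref{th:bij} and induction, $T_t$ is therefore uniform on $\T(\sigma_t)$ for all $t\geq0$.

The $t$-th request is received by the ancestors of $\sigma_{t-1}(w_t)$ in $T_{t-1}$, and Lemma~\ref{le:anc} applies to them. Thus $C_t=I_1+\cdots+I_{w_t-1}$ with independent terms, where $I_i$ has generating function $(z+i-1)/i$, mean $1/i$ and variance $1/i-1/i^2$.
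\end{proof}

By conditioning, the theorem extends to any random sequence of requests that is independent of $T_0$, whatever the dependence among the requests themselves. It also bounds the largest cost and the total cost of a run.

\begin{proposition}\label{pr:run}
Let $\A$ have a random start and serve a fixed sequence of $m$ sequential requests, of which $m_v$ come from node $v$.
\begin{enumerate}
\item[(i)] For $0<\varepsilon<1$, with probability at least $1-\varepsilon$, every request costs less than $(e-1)H_{n-1}+\ln(m/\varepsilon)$.
\item[(ii)] The expected total cost is at most $\sum_{v:\,m_v>0}m_v\ln(m/m_v)+\gamma m+nH_{n-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\E(e^{C_t})=\prod_{i<w_t}\bigl(1+(e-1)/i\bigr)\leq\exp\bigl((e-1)H_{n-1}\bigr)$. By Markov's inequality, each request violates the bound with probability at most $\varepsilon/m$.

(ii) We argue as in the analysis of move-to-front coding~\cite{bs}. The first requests of the nodes contribute at most $nH_{n-1}$. If two successive requests of $v$ occur at times $t-g$ and $t$, then $w_t\leq g$, so $\E(C_t)\leq H_{g-1}\leq\gamma+\ln g$. The $m_v-1$ gaps $g$ of $v$, together with one extra gap equal to $1$, have sum at most $m$. By concavity, their logarithms have sum at most $m_v\ln(m/m_v)$.
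\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item The usual initial tree, a star centred at node $1$, gives no guarantee like (i). For $n\geq3$, the requests $2,3,\ldots,n$ create the path $2,3,\ldots,n$, after which a request by node $2$ costs $n-2$.
\item Theorem~\ref{th:main} describes the whole route of a request. For $j<i$, a request of rank $w$ uses the link from rank $i$ to rank $j$ with probability $1/(i(i-1))$ if $i<w$, and $1/(w-1)$ if $i=w$. Its expected travel time is therefore known for arbitrary fixed link delays.
\end{enumerate}
\end{remarks}

\section{Arbitrary initial trees}

By Theorem~\ref{th:bij}, two distinct trees of $\T(\sigma)$ never merge under the same requests. The initial tree can thus be forgotten only through randomness in the requests. We show that it is forgotten, and deduce that the random start is optimal.

\subsection{Convergence to the exact law}

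The first step is to merge two neighbouring trees by means of two \emph{different} words of requests.

\begin{lemma}\label{le:merge}
Let $T,T'\in\T(\sigma)$ differ only in the parent of a node $x$, which is $u$ in $T$ and $v\neq u$ in $T'$. The requests $(v,u,x,v,v)$ applied to $(\sigma,T)$ and the requests $(v,u,v,x,v)$ applied to $(\sigma,T')$ produce the same list and the same tree.
\end{lemma}

\begin{proof}
Both words produce the list $v,x,u$, followed by the other nodes in their original order.

The nodes $u$ and $v$ precede $x$ in $\sigma$ and in $v\sigma$. Hence neither of the first two requests passes through $x$, and they reverse the same paths in both trees. After them, $u$ is the root, $v$ is a child of $u$, and the trees still differ only in the parent of $x$. In both trees the set $U=\{u,v,x\}$ now contains all the ancestors of its members. A request from $U$ preserves this property and changes no pointer of a node outside $U$. It is therefore enough to follow the pointers within $U$, drawn here from child to parent:
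\[
\begin{array}{c|ccc|ccc}
\text{after request}&\multicolumn{3}{c|}{\text{from }T}&\multicolumn{3}{c}{\text{from }T'}\\ \hline
2&\text{by }u:&&v\to u\leftarrow x&\text{by }u:&&x\to v\to u\\
3&\text{by }x:&&v\to u\to x&\text{by }v:&&u\to v\leftarrow x\\
4&\text{by }v:&&u\to v\leftarrow x&\text{by }x:&&u\to v\to x\\
5&\text{by }v:&&u\to v\leftarrow x&\text{by }v:&&u\to v\leftarrow x
\end{array}
\]
The two final trees coincide.
\end{proof}

We combine this lemma with the entropy method for finite Markov chains~\cite{dsc,mi}. Write $D(\mu\|\rho)=\sum_\omega\mu(\omega)\ln(\mu(\omega)/\rho(\omega))$ for the relative entropy. For $h\geq0$ on a finite set with the uniform law, put $\Ent(h)=\E(h\ln h)-\E(h)\ln\E(h)$. Let $N_k$ be the set of pairs of codes $(a,a')$ that differ only in coordinate $k$, with $a_k<a'_k$. For $f:\R_n\to[0,\infty)$, put
\[
\mathcal E(f)=\frac1{(n-1)!}\sum_{k=3}^n\frac1{k-1}\sum_{(a,a')\in N_k}\bigl(f(a)-f(a')\bigr)^2,
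\qquad L=2+\ln n.
\]
The next two lemmas are standard.

\begin{lemma}\label{le:lsi}
For every $f:\R_n\to[0,\infty)$, we have $\Ent(f^2)\leq L\,\mathcal E(f)$.
\end{lemma}

\begin{proof}
Diaconis and Saloff-Coste~\cite[Theorem~A.1]{dsc} proved that, for the uniform law on $m\geq 2$ points,
\[
\Ent(f^2)\leq\frac{\ln(m-1)}{1-2/m}\,\var(f),
\]
where the constant is read as $2$ if $m=2$. This constant is at most $2+\ln m$, because $\ln(m-1)\leq m-2$. On a product space, $\Ent$ is at most the sum of the mean entropies in the separate coordinates~\cite[Theorem~4.10]{blm}. The mean variance of $f$ in coordinate $k$ is the $k$-th term of $\mathcal E(f)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{le:drop}
Let $K$ be a Markov kernel on a finite set. Let $\rho$ and $\mu=f^2\rho$ be probability laws, and write $\mu K=g^2\,(\rho K)$, with $f,g\geq0$. Then
\[
D(\mu\|\rho)-D(\mu K\|\rho K)\;\geq\;\sum_{\omega,\omega'}\rho(\omega)K(\omega,\omega')\bigl(f(\omega)-g(\omega')\bigr)^2.
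\]
\end{lemma}

\begin{proof}
Both $F=\rho(\omega)K(\omega,\omega')f(\omega)^2$ and $G=\rho(\omega)K(\omega,\omega')g(\omega')^2$ are probability laws on pairs $(\omega,\omega')$. The left side equals $D(F\|G)$. Since $\ln y\geq2(1-y^{-1/2})$, it is at least $2-2\sum\sqrt{FG}=\sum(\sqrt F-\sqrt G)^2$, which is the right side.
\end{proof}

\begin{theorem}\label{th:mix}
Fix any tree $T_0$, any list $\sigma_0$ for which it is recursive, and $\delta>0$. Consider either of the following models of sequential requests, whose laws may vary with $t$.
\begin{enumerate}
\item[(a)] The requesters $x_t$ are independent, and $\Pr\{x_t=v\}\geq\delta$ for all $t$ and $v$. Let $\mu_t$ be the law of $(\sigma_t,\alpha_t)$, let $\rho_t$ be the product of the law of $\sigma_t$ and $\lambda$, and put $\kappa=\delta^5$.
\item[(b)] The ranks $w_t$ are independent, and $\Pr\{w_t=j\}\geq\delta$ for all $t$ and $j$. Let $\mu_t$ be the law of $\alpha_t$, let $\rho_t=\lambda$, and put $\kappa=\delta/(5n^2)$.
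\end{enumerate}
Then the total variation distance satisfies
\begin{equation}\label{eq:tv}
d_{\rm TV}(\mu_t,\rho_t)\leq\sqrt{n\ln n}\;\exp\Bigl(-\frac{\kappa\lfloor t/5\rfloor}{2L}\Bigr).
\end{equation}
The same bound holds for the distance between the law of $C_{t+1}$ and the law with generating function $\E\bigl(P_{w_{t+1}}(z)\bigr)$.
\end{theorem}

\begin{proof}
In case (a) the pairs $(\sigma_t,\alpha_t)$ form a Markov chain. In case (b) the codes $\alpha_t$ do, by~\eqref{eq:code}. In both cases Theorem~\ref{th:bij} shows that the kernel of step $t+1$ carries $\rho_t$ to $\rho_{t+1}$. Write $\mu_t=f_t^2\rho_t$ with $f_t\geq0$, and put $D_t=D(\mu_t\|\rho_t)$. Then $D_0=\ln((n-1)!)\leq n\ln n$, and $D_t$ is nonincreasing by Lemma~\ref{le:drop}. We shall prove that
\begin{equation}\label{eq:contract}
\kappa D_t\leq L\,(D_t-D_{t+5}).
\end{equation}
This gives $D_t\leq D_0\exp(-\kappa\lfloor t/5\rfloor/L)$, and~\eqref{eq:tv} follows from Pinsker's inequality $d_{\rm TV}\leq\sqrt{D_t/2}$. The cost $C_{t+1}$ is a function of the state of the chain and of an independent request. Its generating function under $\rho_t$ is $\E(P_{w_{t+1}}(z))$, by Lemma~\ref{le:anc}. So the last assertion follows from~\eqref{eq:tv}.

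\medskip\noindent\emph{Case (a).} Let $\nu_t$ be the law of $\sigma_t$. If $\nu_t(\sigma)>0$, then $f_t(\sigma,\cdot)^2$ has mean $1$ under $\lambda$. Hence, by Lemma~\ref{le:lsi},
\[
D_t=\sum_\sigma\nu_t(\sigma)\Ent\bigl(f_t(\sigma,\cdot)^2\bigr)\leq L\sum_\sigma\nu_t(\sigma)\,\mathcal E\bigl(f_t(\sigma,\cdot)\bigr).
\]
Fix such a $\sigma$ and a pair $(a,a')\in N_k$. Apply Lemma~\ref{le:merge} with $x=\sigma(k)$, $u=\sigma(a_k)$ and $v=\sigma(a'_k)$, and let $\omega$ be the common final state. Since $k-1\geq2$,
\[
\frac{\bigl(f_t(\sigma,a)-f_t(\sigma,a')\bigr)^2}{k-1}
\leq\bigl(f_t(\sigma,a)-f_{t+5}(\omega)\bigr)^2+\bigl(f_t(\sigma,a')-f_{t+5}(\omega)\bigr)^2.
\]
Each term on the right belongs to a starting state and a word of five requests. The word shows which of the two forms it has, according to whether its third letter equals its first, and it determines $u$, $v$ and $x$. Together with the starting state, it therefore determines $(\sigma,a,a')$. So each combination of a state and a word occurs at most once when we sum over $\sigma$, $k$ and $(a,a')$.

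Every word has probability at least $\delta^5$, and $\rho_t(\sigma,a)=\nu_t(\sigma)/(n-1)!$. Lemma~\ref{le:drop}, applied to the kernel of the steps $t+1,\ldots,t+5$, now gives
\[
\delta^5\sum_\sigma\nu_t(\sigma)\,\mathcal E\bigl(f_t(\sigma,\cdot)\bigr)\leq D_t-D_{t+5}.
\]
This proves~\eqref{eq:contract}.

\medskip\noindent\emph{Case (b).} Let $\|\cdot\|$ be the norm of $\ell^2(\lambda)$. For a single step, Lemma~\ref{le:drop} gives $\delta\,\|f_s-f_{s+1}\circ c_j\|^2\leq D_s-D_{s+1}$ for all $s$ and $j$. Composition with a permutation of $\R_n$ preserves the norm. By the triangle and Cauchy--Schwarz inequalities, every product $c$ of five of the maps $c_j$ therefore satisfies
\[
\|f_t-f_{t+5}\circ c\|^2\leq\frac5\delta\,(D_t-D_{t+5}).
\]
Fix $i<j<k$, and consider the pairs $(a,a')\in N_k$ with $a_k=i$ and $a'_k=j$. The ranks of the requests in Lemma~\ref{le:merge} depend only on $(i,j,k)$. So there are two such products $c,c'$ with $c(a)=c'(a')$ for all these pairs. No code occurs in two of the pairs, so summing over them gives
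\[
\frac1{(n-1)!}\sum\bigl(f_t(a)-f_t(a')\bigr)^2
\leq2\|f_t-f_{t+5}\circ c\|^2+2\|f_t-f_{t+5}\circ c'\|^2
\leq\frac{20}\delta\,(D_t-D_{t+5}).
\]
Since $\sum_{k=3}^n\binom{k-1}2/(k-1)\leq n^2/4$, we obtain $\mathcal E(f_t)\leq5n^2\delta^{-1}(D_t-D_{t+5})$. As $D_t=\Ent(f_t^2)$, Lemma~\ref{le:lsi} gives~\eqref{eq:contract}.
\end{proof}

Independent uniform requesters have independent uniform ranks, so case (b) applies to them with $\delta=1/n$. From any tree, including the star, the distance is then at most $\varepsilon$ after $O(n^3\log n\,\log(n/\varepsilon))$ requests. Case (a) covers, for example, an arbitrary sequence in which each request is independently replaced by a uniform one with probability $n\delta$.

\subsection{Optimality of the random start}

For a probability law $\Lambda$ on initial trees, let
\[
V_m(\Lambda)=\max_{x_1,\ldots,x_m}\ \frac1m\sum_{t=1}^m\E(C_t)
\]
be the expected cost per request on the worst fixed sequence of $m$ sequential requests.

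\begin{theorem}\label{th:opt}
For the random start, $V_m=H_{n-1}$ for all $m\geq1$. For every law $\Lambda$,
\[
\liminf_{m\to\infty}V_m(\Lambda)\geq H_{n-1}.
\]
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{th:main}. The maximum is attained when the last node of the list always requests.

For the second, fix $0<\varepsilon<1$ and begin with the requests $n,n-1,\ldots,1$. Whatever $T_0$ and $\sigma_0$ were, the list is now $(1,\ldots,n)$ and the tree is recursive for it. Draw the later ranks independently of each other and of $T_0$, taking $n$ with probability $1-\varepsilon$ and a uniform rank otherwise. The resulting sequence of requesters is independent of $T_0$. Conditionally on $T_0$, Theorem~\ref{th:mix}(b) applies from time $n$ with $\delta=\varepsilon/n$. Costs are bounded, so $\E(C_t)$ tends to a limit of at least $(1-\varepsilon)H_{n-1}$. A maximum over sequences is at least an average over them, and $\varepsilon$ is arbitrary.
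\end{proof}

\begin{remark}
The independence of the requests from $T_0$ is essential. Let $n$ be a power of $2$. A reversal at the deepest node of a binomial tree costs $\lg n$ and produces another binomial tree~\cite{gi}. By Theorem~\ref{th:mix}(b), every code can be reached from every other. Whoever knows $T_0$ can therefore steer it to a binomial tree and then force the cost $\lg n$ for ever. In particular, $V_m\to\lg n$ for every deterministic start.
\end{remark}

\section{Average message complexity of $\A$ for arbitrary request probabilities}

Let the requesters now be independent with a common distribution $p=(p_1,\ldots,p_n)$, where all $p_v>0$. Put $p(S)=\sum_{v\in S}p_v$ and $\mathcal H=\sum_vp_v\ln(1/p_v)$. Let $T[v]$ be the set formed by $v$ and its descendants in $T$.

\begin{theorem}\label{th:iid}
For independent sequential requests with positive distribution $p$, and for any initial tree, the following hold.
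\begin{enumerate}
\item[(i)] For every tree $T$,
\[
\lim_{t\to\infty}\Pr\{T_t=T\}=\frac1{(n-1)!}\prod_{v=1}^n\frac{p_v}{p(T[v])}.
\]
\item[(ii)] The pair $(x_t,C_t)$ converges in law to a pair $(X,C)$. Given $X=x$, the cost $C$ is stochastically dominated by a Poisson variable of mean $\ln(1/p_x)$, and
\begin{equation}\label{eq:mean}
\E(C\mid X=x)=\sum_{\emptyset\neq S\subseteq[n]\setminus\{x\}}\frac1{|S|\binom{n-1}{|S|}}\cdot\frac{p(S)}{p_x+p(S)}.
\end{equation}
\item[(iii)] The mean $\overline C=\E(C)$ satisfies $\mathcal H-1-\ln(1+\mathcal H)\leq\overline C\leq\mathcal H$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Poisson embedding of the move-to-front list, as in Fill and Holst~\cite{fh}. Read the requests backwards from time $t$. Once all nodes have appeared, $\sigma_t$ lists them in order of first appearance. So $\sigma_t$ converges in law to the order $\sigma_\infty$ of first appearances in an infinite sequence of independent draws from $p$. Place these draws at the points of a Poisson process of rate $1$. The first appearances then occur at independent exponential times $\tau_v$ of rates $p_v$. By Theorem~\ref{th:mix}(a), the limiting tree is uniform on $\T(\sigma_\infty)$ given $\sigma_\infty$. The next requester $X$ is independent of both.

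(i) We have $T\in\T(\sigma_\infty)$ exactly when each $\tau_v$ is the smallest time in $T[v]$. For the root $r$ this has probability $p_r/p(T[r])$. Given this event, the differences $\tau_v-\tau_r$ for $v\neq r$ are again independent exponential variables of rates $p_v$. Induction on the subtrees of $r$ gives $\Pr\{T\in\T(\sigma_\infty)\}=\prod_vp_v/p(T[v])$. It remains to divide by $(n-1)!$.

(ii) Let $N$ be the number of nodes that precede $x$ in $\sigma_\infty$. Let $Y_m=I_1+\cdots+I_m$, where the $I_i$ are Bernoulli variables of means $1/i$, independent of each other and of the draws. By Lemma~\ref{le:anc}, given $X=x$, the cost has the law of $Y_N$.

Let $G$ be the number of draws before the first appearance of $x$. Then $N\leq G$, so $Y_N\leq Y_G$. Since $\E(z^{Y_g})=P_{g+1}(z)=\binom{z+g-1}g$, the binomial series gives
\[
\E\bigl(z^{Y_G}\bigr)=\sum_{g\geq0}p_x(1-p_x)^g\binom{z+g-1}g=p_x^{\,1-z}=e^{(z-1)\ln(1/p_x)}.
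\]
So $Y_G$ is a Poisson variable of mean $\ln(1/p_x)$.

To compute the mean, expand $y^N=\prod_{v\neq x}\bigl(y+(1-y)\mathbf 1\{\tau_v>\tau_x\}\bigr)$. The node $x$ precedes all the nodes of $S$ with probability $p_x/(p_x+p(S))$. Moreover, the weights $y^{n-1-|S|}(1-y)^{|S|}$ have sum $1$ over $S\subseteq[n]\setminus\{x\}$. Hence
\[
1-\E(y^N)=\sum_{\emptyset\neq S\subseteq[n]\setminus\{x\}}y^{n-1-|S|}(1-y)^{|S|}\,\frac{p(S)}{p_x+p(S)}.
\]
Formula~\eqref{eq:mean} now follows from the identities
\[
\E(Y_N)=\E(H_N)=\int_0^1\frac{1-\E(y^N)}{1-y}\,dy,
\qquad
\int_0^1y^{n-1-s}(1-y)^{s-1}\,dy=\frac1{s\binom{n-1}s}.
\]

(iii) The upper bound follows from the Poisson domination. The lower bound is a coding argument. For $\theta>0$ and $j\geq1$, put $r_j=\prod_{i<j}i/(i+\theta)$ and
\[
q_j=r_j-r_{j+1}=\frac\theta{1+\theta}\prod_{i=1}^{j-1}\frac i{i+1+\theta}.
\]
Then $\sum_jq_j\leq1$ and $\ln(1/q_j)\leq\ln(1+1/\theta)+(1+\theta)H_{j-1}$. For every list $\sigma$, Gibbs' inequality gives $\mathcal H\leq\sum_jp_{\sigma(j)}\ln(1/q_j)$. Since $\overline C=\E\bigl(\sum_jp_{\sigma_\infty(j)}H_{j-1}\bigr)$, averaging over $\sigma_\infty$ yields
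\[
\mathcal H\leq\ln(1+1/\theta)+(1+\theta)\overline C.
\]
By~\eqref{eq:mean} we have $\overline C>0$, so we may take $\theta=1/\overline C$. Then $\mathcal H\leq\overline C+1+\ln(1+\overline C)\leq\overline C+1+\ln(1+\mathcal H)$.
\end{proof}

\begin{corollary}\label{co:unif}
In the setting of Theorem~\ref{th:iid}, the limiting number of messages $M=C+\mathbf 1\{C>0\}$ satisfies
\[
\E(M)=\overline C+1-\sum_vp_v^2\;\leq\;H_{n-1},
\]
with equality if and only if $p$ is uniform. For uniform $p$,
\[
\E(z^C)=\prod_{i=2}^n\frac{z+i-1}i,\qquad\overline C=H_n-1,\qquad\var(C)=H_n-H_n^{(2)},
\]
and $\var(M)=\var(C)+2(H_n-1)/n+(n-1)/n^2$.
\end{corollary}

\begin{proof}
After the first request, the cost is zero exactly when the requester is the same as the previous one. This has probability $\sum_vp_v^2$, which gives the formula for $\E(M)$.

For uniform $p$ the rank is uniform, so $\E(z^C)=\frac1n\sum_{g=0}^{n-1}\binom{z+g-1}g=\frac1n\binom{z+n-1}{n-1}$. This is the stated product. The moments of $C$ follow, and $\E(M)=H_n-1/n=H_{n-1}$. The indicator $\mathbf 1\{C>0\}$ has variance $(n-1)/n^2$ and covariance $\overline C/n$ with $C$, which gives $\var(M)$.

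For general $p$, formula~\eqref{eq:mean} writes $\overline C$ as a positive combination of the functions $p_x\,p(S)/(p_x+p(S))$. These are concave in $p$, because $ab/(a+b)$ is concave for $a,b>0$. So $\E(M)$ is a strictly concave symmetric function of $p$, and its unique maximum is at the uniform distribution.
\end{proof}

\begin{remark}
The mean $H_{n-1}$ for uniform $p$ is the result of~\cite{nta}. In~\cite{lav} the cost and the number of messages are identified, and both are assigned the law~\eqref{eq:P}. In the steady state with uniform requests, neither has exactly this law. For $n=2$, for instance, $\var(C)=1/4$ and $\var(M)=1$, whereas~\eqref{eq:P} gives variance $0$. The three variances differ by $O(n^{-1}\log n)$, so the asymptotic value $\ln n+\gamma-\pi^2/6$ of~\cite{lav} is confirmed. Formula~\eqref{eq:P} is exact for a request of rank $n$.
\end{remark}

\section{Conclusion and open problems}

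Once the nodes are labelled by recency, a path reversal permutes the recursive trees. For sequential requests, this fact gives the law of every cost after a random start, the optimal guarantee $H_{n-1}$ against sequences fixed in advance, and the steady state for all positive request probabilities.

Two questions remain open. The first is the true time needed to forget the initial tree under uniform requests. A leaf of the initial star keeps its parent until it first requests. After $\frac12n\ln n$ requests, about $\sqrt n$ nodes therefore still share a parent, whereas the degrees of a random recursive tree are $O(\log n)$ with high probability. The time thus lies between the orders $n\log n$ and $n^3\log^2n$, and we do not expect the upper bound to be sharp. The second question concerns overlapping requests. Their order of service may depend on the tree, so Theorem~\ref{th:main} does not apply. Does a bound of $\ln n+O(1)$ on the expected cost still hold when the message delays are random?

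\section*{Appendix}

Theorem~\ref{th:bij} can also be proved without counting, by splitting a reversal into local steps. Let $T\in\T(\sigma)$ and $1\leq i<n$, and put $y=\sigma(i)$ and $x=\sigma(i+1)$. The \emph{exchange} $s_i$ swaps $x$ and $y$ in the list. If $y$ is the parent of $x$, it also gives $x$ the former parent of $y$ (or makes $x$ the root if $y$ was the root), and makes $x$ the parent of $y$. No other pointer changes. The new tree is recursive for the new list, so $s_i$ acts on codes.

\medskip\noindent{\bf Proposition A.1.} \emph{Each $s_i$ is an involution of $\R_n$, and $c_j=s_1\circ s_2\circ\cdots\circ s_{j-1}$. In particular, $c_j$ is a permutation.}

\begin{proof}
After the exchange, $x$ is the parent of $y$ exactly when $y$ was the parent of $x$ before it. A second exchange therefore restores both the list and the tree.

Now move the node $x$ of rank $j$ to the front by applying $s_{j-1},\ldots,s_1$ in turn. The tree changes only when $x$ overtakes its current parent. That node then points to $x$, and the parent of $x$ becomes the next of its original ancestors. At the end, $x$ is the root, all its original ancestors point to it, and the other pointers are unchanged. This tree is $\varphi_x(T)$.
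\end{proof}

\end{document}
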